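# Mind the Boundary: When Multi-Step Consistency Sampling Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency models generate in one step, and they use further steps by alternating denoising with re-noising. Sabour, Fidler and Kreis showed that this procedure can fail: for isotropic Gaussian data, they constructed accurate linear models whose samples blow up as the number of steps grows. We extend their theorem to every data distribution with a finite second moment, and we show that failure is generic even when blow-up is excluded. Every limit of a smooth, stable sampler is invariant under the flow of one vector field, the error of the network at zero noise. This gives a Wasserstein error floor that does not shrink when that field is scaled down. For smooth data with Gaussian tails, including multimodal mixtures, we then give a necessary and sufficient condition for convergence to the data. It involves only the first two Taylor coefficients of the model error at zero noise. In one dimension, it says that the error at noise level $t$ is $o(t^2)$.

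## 1 Introduction

Consistency models (CMs) [1] replace the iterative sampler of a diffusion or flow model by a single network call. Their multi-step sampler repeatedly adds noise to the current prediction and removes it again. In practice a second step usually helps, while many steps hurt [2, 3].

Sabour, Fidler and Kreis [3, Theorem 3.1] gave an analytical example of this effect. For data $\mathcal N(0,c^2I)$, they multiply the optimal CM by $1+\epsilon t/c$ and prove that the output variance diverges with the number of steps. Results for general data [4, 5, 6] are upper bounds, which cannot show that the true error deteriorates. Three questions therefore remain. Does failure occur for other data? Is it typical, or a feature of models that expand? Which imperfect models converge?

We answer these questions by studying a model $f(x,t)$ near its boundary condition $f(x,0)=x$. The central object is the **boundary field**
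$$a(x)=\partial_tf(x,0)-x,$$
which vanishes for the optimal model of smooth data. At noise level $t$, this field moves a sample by about $t\,a(x)$, while the restoring drift toward the data has size $t^2$. With many steps the first effect dominates, however small $a$ is.

**Contributions.** *(i)* We prove the theorem of [3] for every data distribution $p$ with a finite second moment, with an error that eventually increases at every added step. *(ii)* We prove that the limits of stable samplers are invariant under the flow of $a$. For every $p$, an open dense set of accurate models that cannot blow up therefore still fails. *(iii)* For smooth data with Gaussian tails, we characterize convergence exactly. We also identify the limiting distribution whenever the flow of $a$ preserves $p$.

## 2 Background

**Flow Matching and Consistency Models.** Let $p$ be a distribution on $\mathbb R^d$ with a finite second moment. Let $p_t$ be the law of $x_t=(1-t)x_0+tx_1$, where $x_0\sim p$ and $x_1\sim\mathcal N(0,I)$ are independent. The probability flow ODE (PF-ODE) has velocity $v^*(x,t)=\mathbb E[x_1-x_0\mid x_t=x]$. The optimal CM $f^*(\cdot,t)$ follows this ODE from time $t$ to time $0$.

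A CM is a measurable map of the form $f(x,t)=x-tF(x,t)$. Following [3], we call it **$\delta$-accurate** if
$$\sup_{t\in[0,1]}\mathbb E|f(x_t,t)-f^*(x_t,t)|^2<\delta .$$

**Multi-Step Sampling.** Fix $\rho>0$ and set $t_k=(k/n)^\rho$. The uniform schedule used in [3] is $\rho=1$. With independent standard Gaussians $z_k$, the $n$-step sampler computes
$$y_n=f(z_n,1),\qquad y_k=f\big((1-t_k)y_{k+1}+t_kz_k,\;t_k\big),\quad k=n-1,\dots,1 .$$
We write $\mu_n$ for the law of the output $y_1$. For $0\le k<n$ we also use
$$\sigma_k=\frac{t_k}{1-t_k},\qquad w_k=y_{k+1}+\sigma_kz_k ,$$
so that $w_0=y_1$.

**Regularity and Stability.** A model is **regular** if, for $t,t'\in[0,\frac12]$, the map $F(\cdot,t)$ is $C^2$ and, for some $L$,
$$|\nabla F|+|\nabla^2F|\le L,\qquad |F(x,t)-F(x,t')|\le L(1+|x|)\,|t-t'| .$$
Its boundary field is $a(x)=-x-F(x,0)$. Since $v^*(x,0)=-x$ for all data, $a$ is the error of $F$ as a velocity at time zero, and it can be evaluated without any data. We denote the flow of $\dot x=a(x)$ by $\Phi_s$.

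The sampler is **stable** if, for some $\bar t\in(0,\frac12]$,
$$\limsup_{n\to\infty}\ \max_{k\ge1:\ t_k\le\bar t}\ \mathbb E\big[|a(w_k)|^4+\sigma_k^2|w_k|^4\big]<\infty .$$
For a regular model, this holds whenever the predictions $y_k$ have bounded fourth moments. It also holds (Lemma B.1) if the model is **confined**, meaning that $a$ is bounded and, for some $K\ge1$,
$$|f(x,t)|^2\le\frac{|x|^2}{(1-t)^2+t^2/K}+Kt\qquad\text{for all }x,t. \tag{1}$$
The first term on the right is the squared norm of the optimal CM for $\mathcal N(0,KI)$.

## 3 The Many-Step Limit of Consistency Sampling

Sec. 3.1 extends the blow-up example to all data. Sec. 3.2 shows that preventing blow-up does not prevent failure. Sec. 3.3 determines which models converge.

### 3.1 Blow-Up Occurs for Every Data Distribution

**Theorem 3.1 (Proof in Appendix).** *Let $p$ have a finite second moment, let $\delta>0$, and use the uniform schedule. There is a smooth $\delta$-accurate CM such that, for some constants $C,\kappa>0$,*
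$$W_2(\mu_n,p)=(C+o(1))\sqrt n\,e^{\kappa n}.$$
*In particular, $W_2(\mu_{n+1},p)>W_2(\mu_n,p)$ for all sufficiently large $n$.*

The case $p=\mathcal N(0,c^2I)$ recovers Theorem 3.1 of [3]. The construction is elementary and, like theirs, uses a model that expands slightly at low noise. Our main results, which follow, concern models that are not built to fail.

### 3.2 Stable Samplers Follow Their Boundary Field

**Theorem 3.2 (Proof in Appendix).** *Let $f$ be a regular CM with a stable sampler. For every $s>0$ and every bounded Lipschitz function $\psi$,*
$$\int(\psi\circ\Phi_s-\psi)\,d\mu_n\longrightarrow0 .$$
*Hence every vague limit point of $(\mu_n)$ is invariant under the flow of $a$.*

The statement does not involve the data. It needs no averaging over steps, and the flow may be periodic or chaotic.

For example, suppose that $a$ is a gradient, as it always is when $d=1$. By Poincaré recurrence, its finite invariant measures are carried by its zeros. Thus $\mu_n(E)\to0$ for every compact set $E$ on which $a$ does not vanish, regardless of how much data lies in $E$.

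To quantify the error in general, define
$$\Delta(a,p)=\sup\Big\{\Big|\int(\psi\circ\Phi_s-\psi)\,dp\Big|\ :\ s>0,\ \psi\in C_c^1,\ \operatorname{Lip}(\psi\circ\Phi_s-\psi)\le1\Big\}.$$
We write $\nabla\!\cdot(pa)=0$ if $\int a\cdot\nabla\varphi\,dp=0$ for all $\varphi\in C_c^1$.

**Corollary 3.3 (Proof in Appendix).** *Let $p$ have a finite second moment.*

1. *Every regular CM with a stable sampler satisfies $\liminf_nW_2(\mu_n,p)\ge\Delta(a,p)$. This floor is positive unless $\nabla\!\cdot(pa)=0$. Moreover, $\Delta(\epsilon a,p)=\Delta(a,p)$ for every $\epsilon>0$.*
2. *For every $\delta>0$, the class of regular, confined, $\delta$-accurate CMs is nonempty. The models with $\Delta(a,p)>0$ form an open dense subset of this class, in the topology of uniform convergence of $F$.*

Scaling down the boundary error therefore does not lower the floor.

### 3.3 Which Models Converge

We now assume that the data has a density
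$$p(x)=e^{U(x)}\phi_\Sigma(x), \tag{2}$$
where $\phi_\Sigma$ is the density of a nondegenerate Gaussian $\mathcal N(0,\Sigma)$, and $U\in C^3$ has bounded derivatives of orders one, two and three. This class contains every compactly supported distribution convolved with a nondegenerate Gaussian. It is therefore dense in $W_2$, and it contains all finite Gaussian mixtures with a common covariance.

Write the model as $f=f^*+t\,e$. We call the error $e$ **admissible** if it is $C^1$ in $(x,t)$ and $C^2$ in $x$, and
$$\sup_{x,t}\big(|e|+(1+|x|)|\nabla e|+|\nabla^2e|+|\partial_te|\big)<\infty,\qquad \sup_x\ x\cdot e(x,0)<\infty .$$
No smallness is required. Every smooth error with compact support is admissible.

The boundary field of such a model is $a=e(\cdot,0)$. With $\nabla a$ denoting its Jacobian, define the bounded field
$$\beta(x)=\partial_te(x,0)-a(x)-\nabla a(x)\big(x+\tfrac12a(x)\big). \tag{3}$$
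Let $H^1(p)=\{\varphi:\varphi,\nabla\varphi\in L^2(p)\}$, and let
$$\mathcal I=\{\varphi\in H^1(p):\ \varphi\circ\Phi_s=\varphi\ \text{a.e., for every }s\}$$
be the space of first integrals of $a$.

**Theorem 3.4 (Proof in Appendix).** *Let $p$ satisfy (2), and let $f=f^*+te$ with $e$ admissible.*

1. *If $\nabla\!\cdot(pa)\ne0$, then $\liminf_nW_2(\mu_n,p)\ge\Delta(a,p)>0$.*
2. *If $\nabla\!\cdot(pa)=0$, then $W_2(\mu_n,hp)\to0$, where $h$ is the unique element of $\mathcal I$ with $\int h\,dp=1$ and*
$$\int\big(h\beta-\tfrac12\nabla h\big)\cdot\nabla\varphi\,dp=0\qquad\text{for all }\varphi\in\mathcal I. \tag{4}$$

*Consequently, $W_2(\mu_n,p)\to0$ **if and only if***
$$\nabla\!\cdot(pa)=0\qquad\text{and}\qquad\int\beta\cdot\nabla\varphi\,dp=0\ \text{ for all }\varphi\in\mathcal I. \tag{5}$$

The criterion is the same for every schedule exponent $\rho$. We record four consequences.

**Errors away from the boundary are forgotten.** If $e(\cdot,0)=\partial_te(\cdot,0)=0$, then $\mu_n\to p$, however inaccurate the one-step samples are. So the conclusion of [3] does not extend to all suboptimal models, even for Gaussian data.

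**In one dimension, these are the only convergent models.** Here (5) forces $pa$ to be constant. Since $a$ is bounded, $a=0$. Then $\mathcal I=H^1(p)$, and the same argument gives $\beta=0$. Convergence is therefore equivalent to $f(x,t)-f^*(x,t)=o(t^2)$ for every $x$.

**In higher dimensions, some first-order errors are harmless.** For a nonzero $\psi\in C_c^\infty$, take
$$a=(\partial_2\psi,-\partial_1\psi,0,\dots,0)/p,\qquad e=a+t\big(a+\nabla a\,(x+a/2)\big).$$
Then $a\neq0$, $\nabla\!\cdot(pa)=0$ and $\beta=0$, so the sampler converges to $p$.

**A second boundary condition restores robustness.** Parameterizing the model as $f=(1+t)x+t^2G(x,t)$ enforces $a=0$. Taking $\varphi=h$ in (4) gives $\|\nabla h\|_{L^2(p)}\le2\|\beta\|_\infty\|h\|_{L^2(p)}$. If $C_P$ is the Poincaré constant of $p$, it follows that
$$\chi^2(hp\,\|\,p)\le8C_P\|\beta\|_\infty^2$$
whenever the right side is at most $1$. Unlike the floor $\Delta$, this bias vanishes with the model error.

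## 4 Related Work

**Multi-Step Consistency Sampling.** The closest result is Theorem 3.1 of [3]. Kim et al. [2] give error bounds for re-noising samplers that grow with the number of steps. Lyu et al. [4] and Chen et al. [5] prove upper bounds under Lipschitz and bounded-support assumptions, respectively. Spagnoletti et al. [6] separate contraction from accumulated error for arbitrary schedules, and note that their bound does not imply deterioration. Our results concern the actual output law, and give both lower bounds and an exact convergence criterion. Up to order $t^2$, an exact CM step agrees with Hyvärinen's half-denoising Langevin step [7].

**Small-Noise Dynamics.** In stochastic approximation, limits of stationary laws and of time-averaged occupation measures are invariant under the mean flow [8, 9]. Theorem 3.2 instead concerns a single iterate of a chain that is not stationary. Its proof combines a modified equation, as in backward error analysis [10], with the generalized coupling method [11, 12] and Föllmer's entropy bound [13].

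**Averaging Along Incompressible Flows.** A large incompressible drift is known to project a diffusion onto its first integrals [14, 15, 16]. Equation (4) is an instance of this principle, which we establish for the discrete sampler. The proof adapts the one-step interpolation of [17], the simultaneous heat flow calculation of [18], and logarithmic estimates for non-coercive equations [19].

## 5 Conclusions

The many-step behavior of a smooth, stable consistency model is governed by its expansion at zero noise. For every data distribution, a generic first-order error prevents convergence. For smooth data with Gaussian tails, second-order errors cause a controlled bias and higher-order errors disappear. This suggests testing whether trained models improve when the condition $F(x,0)=-x$ is built into the architecture.

# Appendix

## A Limitations

The results are asymptotic in the number of steps, with the model and dimension fixed. They do not predict the best finite step count. They concern power-law schedules, whose smallest noise level tends to zero. Theorem 3.2 requires smoothness up to $t=0$ and a stable sampler. The full characterization in Theorem 3.4 requires (2), which excludes data concentrated on a manifold.

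## B Proofs

Throughout, $\sigma=t/(1-t)$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for a random variable $X$. Constants $C$ may change from line to line. They do not depend on $n$ or $k$ unless stated otherwise.

### B.1 Preliminaries

Put $A(w,\sigma)=-(1-t)\big(w+F((1-t)w,t)\big)$. Then $f((1-t)w,t)=w+\sigma A(w,\sigma)$, so
$$w_{k-1}=w_k+\sigma_kA(w_k,\sigma_k)+\sigma_{k-1}z_{k-1}. \tag{6}$$
We have $A(\cdot,0)=a$. Regularity is equivalent to $A(\cdot,\sigma)$ being $C^2$ with
$$|\nabla A|+|\nabla^2A|\le C,\qquad|A(w,\sigma)-A(w,\sigma')|\le C(1+|w|)|\sigma-\sigma'| \tag{7}$$
for $\sigma,\sigma'\in[0,1]$.

**Lemma B.1.** *Under (1), $\|y_k\|_4^2\le(d+2)K+K^2/t_k$. In particular, confined models have stable samplers.*

*Proof.* If $z$ is a standard Gaussian independent of $y$, expanding the fourth power gives $\|y+cz\|_4^2\le\|y\|_4^2+(d+2)c^2$. Set
$$\omega=\frac{(1-t_k)^2}{(1-t_k)^2+t_k^2/K},$$
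so that $1-\omega\ge t_k^2/K$. By (1),
$$|y_k|^2\le\big|\sqrt\omega\,y_{k+1}+\sqrt{(1-\omega)K}\,z_k\big|^2+Kt_k .$$
Hence
$$\|y_k\|_4^2\le\omega\|y_{k+1}\|_4^2+(1-\omega)\big((d+2)K+K^2/t_k\big).$$
The bound follows by downward induction from $k=n$, where $\omega=0$. It gives $\|w_k\|_4^2\le C/\sigma_k$ for $t_k\le\frac12$. ∎

For general $p$, the optimal model is defined as follows. The velocity $v^*$ is locally Lipschitz in $x$ on $\mathbb R^d\times(0,1]$, and $\mathbb E|v^*(x_t,t)|^2\le\mathbb E|x_1-x_0|^2$. The superposition principle [20, Theorem 8.2.1] then provides a random absolutely continuous solution $(X_t)_{t\in[0,1]}$ of the PF-ODE with $X_t\sim p_t$. By uniqueness on $(0,1]$ and continuity, $X_0$ is a function of $X_t$. Thus
$$f^*(X_t,t)=X_0,\qquad\|X_t-X_{t'}\|_2\le C|t-t'|. \tag{8}$$

**Lemma B.2.** *Let $\gamma(t)=((1-t)^2+t^2)^{-1/2}$. For every $\delta>0$ there is a $\delta$-accurate model $f_0=\gamma(t)x+\psi(x,t)$, where $\psi$ is smooth, compactly supported, and zero for $t$ near $0$. This model is regular and confined.*

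*Proof.* For each $u\in[0,1]$, density of $C_c^\infty$ in $L^2(p_u)$ gives a field $\psi_u\in C_c^\infty$ such that
$$\|\gamma(t)X_t+\psi_u(X_t)-X_0\|_2<\sqrt\delta/2$$
at $t=u$. We take $\psi_0=0$. By (8), the inequality persists on a neighborhood of $u$, which we choose bounded away from $0$ when $u>0$. Combine finitely many of the $\psi_u$ using a smooth partition of unity in $t$. The triangle inequality gives $\delta$-accuracy. Regularity, the identity $a=0$, and (1) follow from the form of $f_0$. ∎

### B.2 Theorem: Blow-Up for Every Data Distribution

*Proof of Theorem 3.1.* Take $f_0$ from Lemma B.2, and take $\tau>0$ so small that $\psi=0$ for $t\le\tau$. Choose a smooth function $\lambda$ on $[0,\tau]$ with $|\lambda|\le\tau$ such that

- $\lambda(0)=0$ and $\lambda>0$ on $(0,\tau/3)$;
- $\lambda=0$ on $[\tau/3,2\tau/3]$;
- $\lambda<0$ on $(2\tau/3,\tau]$, with $\lambda(t)=\log((1-t)\gamma(t))$ near $\tau$.

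Let $f(x,t)=e^{\lambda(t)}x/(1-t)$ for $t\le\tau$, and let $f=f_0$ for $t>\tau$. This model is smooth. By (8), its root mean square error for $t\le\tau$ is at most $C\tau$. It is therefore $\delta$-accurate when $\tau$ is small.

Let $m=\lfloor n\tau\rfloor$ and $L_k=\sum_{j\le k}\lambda(j/n)$. Then
$$y_1=e^{L_m}y_{m+1}+\sum_{k=1}^me^{L_k}\sigma_kz_k ,$$
and $\|y_{m+1}\|_2$ is bounded by Lemma B.1 applied to $f_0$.

The maximum $L_*$ of the $L_k$ is attained whenever $k/n\in[\tau/3,2\tau/3]$. The trapezoidal rule gives $L_*=\kappa n+o(1)$, where $\kappa=\int_0^{\tau/3}\lambda>0$. If $k/n$ stays a fixed distance away from that interval, then $L_k-L_*\to-\infty$. Dominated convergence now gives
$$\frac{\mathbb E|y_1|^2}{n\,e^{2\kappa n}}\longrightarrow d\int_{\tau/3}^{2\tau/3}\frac{t^2}{(1-t)^2}\,dt>0 .$$
Finally, $\big|W_2(\mu_n,p)-\|y_1\|_2\big|\le\|x_0\|_2$. This proves the asymptotic formula, and the ratio of consecutive errors tends to $e^\kappa>1$. ∎

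### B.3 Theorem: Invariance Under the Boundary Flow

We prove a version that also covers the late intermediate states.

**Theorem B.3 (Extended form of Theorem 3.2).** *Let $f$ be regular with a stable sampler, and set $M=\lceil n^{5\rho/(5\rho+2)}\rceil$. For every $s>0$ and every bounded Lipschitz $\psi$,*
$$\max_{0\le j\le M/2}\big|\mathbb E\psi(\Phi_s(w_j))-\mathbb E\psi(w_j)\big|\longrightarrow0 .$$

The proof compares the sampler, and a slightly slowed copy of it, with the same diffusion. We first state the comparison tool.

**Lemma B.4.** *Let $\varsigma:[0,T]\to(0,1]$ be piecewise constant, with $\varsigma(v)\le2e^{(u-v)/2}\varsigma(u)$ for $v\le u$. Let $b(x,u)$ be $L$-Lipschitz in $x$ and piecewise constant in $u$. Suppose that $X_0=\xi_0$ and*
$$dX_u=(b(X_u,u)+R_u)\,du+\sqrt{\varsigma(u)}\,(I+m_u)\,dB_u,\qquad d\xi_u=b(\xi_u,u)\,du+\sqrt{\varsigma(u)}\,dB_u,$$
*where $R$ and $m$ are progressively measurable. Put $c(u)=\mathbb E|R_u|^2/\varsigma(u)+\mathbb E|m_u|^2$ and $\mathcal C=\int_0^Tc(u)\,du$. Then*
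$$|\mathbb E\psi(X_T)-\mathbb E\psi(\xi_T)|\le C_L\sqrt{\mathcal C}\,\Big(\|\psi\|_\infty+\operatorname{Lip}(\psi)\sqrt{\varsigma(T)}\Big),$$
*where $C_L$ depends only on $L$.*

*Proof.* Define
$$Q_u=\int_0^ue^{-(u-v)}\big(R_v\,dv+\sqrt{\varsigma(v)}\,m_v\,dB_v\big).$$
Cauchy–Schwarz and the Itô isometry give
$$\frac{\mathbb E|Q_u|^2}{\varsigma(u)}\le4\int_0^ue^{-(u-v)/2}c(v)\,dv .$$
Hence $\mathbb E|Q_T|^2\le4\varsigma(T)\mathcal C$ and $\int_0^T\mathbb E|Q_u|^2/\varsigma(u)\,du\le8\mathcal C$.

The process $\Xi=X-Q$ satisfies
$$d\Xi=b(\Xi,u)\,du+\sqrt\varsigma\,(dB+g\,du),\qquad g=\frac{b(X,u)-b(\Xi,u)+Q}{\sqrt\varsigma},$$
and $|g|\le(L+1)|Q|/\sqrt\varsigma$. So $\Xi$ and $\xi$ are the images of $(X_0,B+\int g)$ and $(X_0,B)$ under the same pathwise solution map.

For an adapted drift $g$, the relative entropy of the law of $B+\int g$ with respect to Wiener measure is at most $\frac12\mathbb E\int|g|^2$ [13, Proposition 1]. We apply this conditionally on $X_0$. By data processing, the relative entropy of the law of $\Xi_T$ with respect to that of $\xi_T$ is at most $4(L+1)^2\mathcal C$. Pinsker's inequality and the bound on $Q_T$ finish the proof. ∎

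*Proof of Theorem B.3.* We take $n$ large. Constants may depend on $s$.

**Step 1: The clock.** Let $\Theta=\sum_{k=1}^M\sigma_k$. The choice of $M$ gives $\sigma_M\asymp M^{-2/5}$ and $\Theta\asymp M^{3/5}$, and
$$\sum_{k\le M}\sigma_k^3+\frac M{\Theta^2}\le CM^{-1/5},\qquad\sum_{k\le M/2}\sigma_k^2\to\infty. \tag{9}$$
Put $u_k=\sum_{i=k+1}^M\sigma_i$. Step $k$ occupies the interval $[u_k,u_{k-1})$, on which we set $\varsigma(u)=\sigma_k$.

If $u$ lies in step $k$, then $\Theta-u\le k\sigma_k\le k$. If $v\le u$ lies in step $l$, then $(l-k-1)\sigma_k\le u-v$. Since $\log(\sigma_{i+1}/\sigma_i)\le2\rho/i$ for $1\le i<M$, we obtain
$$0\le\log\frac{\varsigma(v)}{\varsigma(u)}\le\frac{2\rho\,(u-v+1)}{\Theta-u}. \tag{10}$$

**Step 2: Interpolation.** Write $A_k=A(w_k,\sigma_k)$ and $J_k=\nabla A(w_k,\sigma_k)$. Stability and (7) give
$$\|A_k\|_4\le C,\qquad\|w_k\|_4\le C\sigma_k^{-1/2}\qquad(1\le k\le M).$$
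Realize the noises as $z_{k-1}=(B_{u_{k-1}}-B_{u_k})/\sqrt{\sigma_k}$, where $B$ is a Brownian motion independent of $w_M$. For $u$ in step $k$, put
$$\ell=u-u_k,\qquad N_u=\frac{\sigma_{k-1}}{\sqrt{\sigma_k}}(B_u-B_{u_k}),$$
and define
$$X_u=w_k+\ell A_k+N_u-(\sigma_k-\ell)J_k\big(\tfrac\ell2A_k+N_u\big).$$
By (6), $X$ extends continuously to $[0,\Theta]$ with $X_{u_k}=w_k$. Its differential is
$$dX_u=\Big[A_k+J_k\big((\ell-\tfrac{\sigma_k}2)A_k+N_u\big)\Big]du+\big(I-(\sigma_k-\ell)J_k\big)\,dN_u .$$

Introduce the modified drift
$$\tilde A(w,\sigma)=A\big(w-\tfrac\sigma2A(w,\sigma),\,\sigma\big).$$
It is uniformly Lipschitz in $w$, it satisfies the second bound in (7), and $\tilde A(\cdot,0)=a$. We have $\tilde A(X_u,\sigma_k)=A(w_k+D,\sigma_k)$, where
$$\|D\|_4\le C\sigma_k,\qquad\big\|D-(\ell-\tfrac{\sigma_k}2)A_k-N_u\big\|_4\le C\sigma_k^2 .$$
Taylor's formula therefore yields
$$dX_u=\big(\tilde A(X_u,\varsigma(u))+R_u\big)du+\sqrt{\varsigma(u)}\,(I+m_u)\,dB_u, \tag{11}$$
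with $\|R_u\|_2\le C\sigma_k^2$ and $|m_u|\le C(\sigma_k+1/k)$ in step $k$. We also have $\|\tilde A(X_u,\varsigma(u))\|_2\le C$ and $\|X_u\|_2\le C\varsigma(u)^{-1/2}$.

In particular, the drift in (11) differs from $a(X_u)$ by $O(\sqrt{\sigma_M})$ in $L^2$, and the noise coefficient is $O(\sqrt{\sigma_M})$. For each fixed $S$, Gronwall's inequality gives
$$\|X_{u+v}-\Phi_v(X_u)\|_2\le C_S\sqrt{\sigma_M}\qquad(0\le v\le S,\ \ 0\le u\le\Theta-v). \tag{12}$$

**Step 3: Slowing the clock.** Fix $\tau\ge4\rho(s+1)$. The constants in this step do not depend on $\tau$ or $j$. For $j\le M/2$, monotonicity of the schedule gives $u_j\ge\Theta/2$. Thus $T=u_j-\tau$ lies in $[\Theta/4,\Theta-\tau]$ for large $n$. By (10), $\varsigma$ satisfies the hypothesis of Lemma B.4 on $[0,T]$.

For $\alpha\in\{1,\,1-s/T\}$, consider $X'_u=X_{\alpha u}$, driven by the Brownian motion $B'_u=\alpha^{-1/2}B_{\alpha u}$. It satisfies (11) with the same function $\varsigma(u)$ and with residuals
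$$R'_u=\alpha R_{\alpha u}+\alpha\tilde A(X'_u,\varsigma(\alpha u))-\tilde A(X'_u,\varsigma(u)),$$
$$m'_u=\sqrt{\frac{\alpha\,\varsigma(\alpha u)}{\varsigma(u)}}\,(I+m_{\alpha u})-I .$$
Since $u-\alpha u\le s$, (10) gives
$$1\le\frac{\varsigma(\alpha u)}{\varsigma(u)}\le\min\Big\{2,\ 1+\frac C{\Theta-u}\Big\}.$$
Also $1-\alpha\le C/\Theta$. The bounds of Step 2 then imply
$$\|R'_u\|_2\le C\Big(\varsigma(u)^2+\frac1\Theta+\frac{\sqrt{\varsigma(u)}}{\Theta-u}\Big),\qquad|m'_u|\le C\Big(\varsigma(u)+\frac1{\Theta-u}\Big).$$
By (9), the cost in Lemma B.4 satisfies
$$\mathcal C\le C\int_0^T\Big(\varsigma^2+\frac1{\Theta^2\varsigma}+\frac1{(\Theta-u)^2}\Big)du\le C\big(M^{-1/5}+\tau^{-1}\big).$$
For both values of $\alpha$, the comparison diffusion starts from $w_M$ and has drift $\tilde A(\cdot,\varsigma(u))$. Its law is therefore the same in both cases. For every bounded Lipschitz $\Psi$, it follows that
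$$|\mathbb E\Psi(X_T)-\mathbb E\Psi(X_{T-s})|\le C\big(M^{-1/5}+\tau^{-1}\big)^{1/2}\big(\|\Psi\|_\infty+\operatorname{Lip}(\Psi)\sqrt{\sigma_M}\big). \tag{13}$$

**Step 4: Conclusion.** Take $\Psi=\psi\circ\Phi_{\tau+s}$. By (12), uniformly in $j\le M/2$,
$$\mathbb E\psi(w_j)=\mathbb E\Psi(X_{T-s})+o(1),\qquad\mathbb E\psi(\Phi_s(w_j))=\mathbb E\Psi(X_T)+o(1).$$
The Lipschitz constant of $\Psi$ depends on $\tau$, but in (13) it is multiplied by $\sqrt{\sigma_M}\to0$. The limit superior of the quantity in the theorem is therefore at most $C\|\psi\|_\infty\tau^{-1/2}$. Let $\tau\to\infty$. ∎

Theorem 3.2 is the case $j=0$. The claim about vague limits follows because $\psi\circ\Phi_s\in C_c^1$ whenever $\psi\in C_c^1$.

**Intuition:** Spread over many steps, a delay of $s$ units of flow time is hidden by the injected noise. Near the end the dynamics are almost deterministic, so the same delay moves the output by $\Phi_{-s}$. The output law must then be nearly unchanged by this map.

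### B.4 Corollary: Generic Failure

*Proof of Corollary 3.3.* For part 1, let $g=\psi\circ\Phi_s-\psi$ be $1$-Lipschitz. Then
$$W_2(\mu_n,p)\ge\Big|\int g\,dp-\int g\,d\mu_n\Big|,$$
and the second integral tends to zero by Theorem 3.2. This proves the lower bound.

If $\Delta(a,p)=0$, then $p$ is invariant under $\Phi$, and differentiating at $s=0$ gives $\nabla\!\cdot(pa)=0$. Conversely, if $\nabla\!\cdot(pa)=0$, then for $\psi\in C_c^1$,
$$\frac d{ds}\int\psi\circ\Phi_s\,dp=\int a\cdot\nabla(\psi\circ\Phi_s)\,dp=0 ,$$
so $p$ is invariant and $\Delta(a,p)=0$. Replacing $a$ by $\epsilon a$ only rescales $s$, which leaves $\Delta$ unchanged.

For part 2, the class is nonempty by Lemma B.2. For a fixed $\varphi$, the condition $\int a\cdot\nabla\varphi\,dp\ne0$ is open, which gives openness.

For density, choose $\varphi\in C_c^\infty$ with $\int|\nabla\varphi|^2dp>0$. If $f$ is in the class, then $f+\epsilon t\nabla\varphi$ is regular, and it is $\delta$-accurate for small $\epsilon$. It is confined with a larger $K$, because (1) bounds $f$ on $\operatorname{supp}\varphi\times[0,1]$. Its boundary field is $a+\epsilon\nabla\varphi$, and $\int(a+\epsilon\nabla\varphi)\cdot\nabla\varphi\,dp$ vanishes for only one value of $\epsilon$. ∎

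### B.5 Theorem: Characterization of Convergence

In this subsection $p$ satisfies (2). We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(p)$.

#### B.5.1 Properties of the Data and the Optimal Model

Let $P=-\log p$. For $\varphi\in C_c^\infty$, integration by parts gives
$$\int\varphi^2\big(|\nabla P|^2-\operatorname{tr}\nabla^2P\big)\,dp=2\int\varphi\,\nabla\varphi\cdot\nabla P\,dp .$$
Hence $\int|x|^2\varphi^2dp\le C(\|\varphi\|^2+\|\nabla\varphi\|^2)$. Since $C_c^\infty$ is dense in $H^1(p)$, Rellich's theorem shows that $H^1(p)$ embeds compactly in $L^2(p)$. The usual compactness arguments then give the Poincaré inequality and, for every $\epsilon>0$,
$$\|\varphi\|^2\le\epsilon\|\nabla\varphi\|^2+C_\epsilon\|\varphi\|_{L^1(p)}^2. \tag{14}$$

Let $q_r=p*\mathcal N(0,rI)$ and $\Lambda_r=(I+r\Sigma^{-1})^{-1/2}$. Gaussian conditioning gives
$$q_r=e^{U_r}\phi_{\Sigma+rI},\qquad U_r(w)=\log\mathbb E\exp U\big(\Lambda_r^2w+\sqrt r\,\Lambda_rz\big). \tag{15}$$
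The derivatives of $U_r$ of orders one to three are bounded uniformly in $r$, and $|\nabla U_r|\le C/(1+r)$.

In the coordinates $w=x/(1-t)$ and $r=\sigma^2$, the PF-ODE reads $dw/dr=-\frac12\nabla\log q_r(w)$. Its solution map $S_r$ from time $r$ to time $0$ is a diffeomorphism that pushes $q_r$ to $p$, and $S_{\sigma^2}(w)=f^*((1-t)w,t)$. It satisfies
$$\partial_rS_r=\tfrac12\nabla S_r\,\nabla\log q_r, \tag{16}$$
and, for $r\le1$,
$$|S_r(w)-w|\le Cr(1+|w|),\qquad|\nabla S_r-I|+|\nabla^2S_r|\le Cr. \tag{17}$$
By (16) and (17), the field $(S_{\sigma^2}(w)-w)/\sigma$ satisfies (7) and vanishes at $\sigma=0$. So $f=f^*+te$ is regular, with boundary field $a=e(\cdot,0)$.

Along the PF-ODE,
$$\frac d{dr}\big[(\Sigma+rI)^{-1/2}w\big]=-\tfrac12(\Sigma+rI)^{-1/2}\nabla U_r(w).$$
Integrating gives $|S_r(w)-\Lambda_rw|\le C\min(r,1)$. Therefore, uniformly in $x$ and $t\in[0,1]$,
$$f(x,t)=\big((1-t)^2I+t^2\Sigma^{-1}\big)^{-1/2}x+t\,a(x)+O(t^2), \tag{18}$$
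where the case $t=1$ follows by continuity.

#### B.5.2 Proof of Part 1

Let $c^2$ be the largest eigenvalue of $\Sigma$. By (18) and the upper bound on $x\cdot a(x)$,
$$|f(x,t)|^2\le\frac{|x|^2}{(1-t)^2+t^2/c^2}+Ct^2|x|+Ct .$$
Replacing $c^2$ by any $K\ge2c^2$ increases the first term by at least $\kappa t^2|x|^2$, with $\kappa>0$ independent of $K$. Since $Ct^2|x|\le\kappa t^2|x|^2+C't$, condition (1) holds for large $K$. So $f$ is confined, and Lemma B.1 and Corollary 3.3 apply. ∎

#### B.5.3 Proof of Part 2

Assume $\nabla\!\cdot(pa)=0$, so that $\Phi_s$ preserves $p$. Then $\mathcal I$ is a closed subspace of $H^1(p)$.

**Step 1: Removing the flow.** Define $\beta_\sigma$ by
$$f((1-t)w,t)=\Phi_\sigma(S_{\sigma^2}(w))+\sigma^2\beta_\sigma(w).$$
Expanding $\Phi_\sigma$ to second order gives
$$\beta_\sigma(w)=\frac{t\,e((1-t)w,t)-\sigma a(w)}{\sigma^2}+\frac{a(w)-a(S_{\sigma^2}w)}\sigma-\tfrac12(\nabla a\,a)(S_{\sigma^2}w)+O(\sigma).$$
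By (17) and the decay of $\nabla a$, the second term is $O(\sigma)$ uniformly in $w$. Using $t=\sigma-\sigma^2+O(\sigma^3)$ and admissibility in the first term, we find that $\beta_\sigma$ is uniformly bounded for $\sigma\le\bar\sigma$, where $\bar\sigma$ is a small constant. Moreover, $\beta_\sigma\to\beta$ locally uniformly as $\sigma\to0$, with $\beta$ as in (3).

Let $k_0$ be the largest index with $\sigma_{k_0}\le\bar\sigma$. For $1\le k\le k_0$, put $V_k=\Phi_{\sigma_k}(S_{\sigma_k^2}(w_k))$. Then $|y_k-V_k|\le C\sigma_k^2$, and for $1\le k<k_0$,
$$w_k=V_{k+1}+\sigma_k^2\zeta_k+\sigma_kz_k,\qquad\zeta_k=\frac{\sigma_{k+1}^2}{\sigma_k^2}\,\beta_{\sigma_{k+1}}(w_{k+1}),\qquad|\zeta_k|\le C .$$

**Step 2: Gaussian tails.** Define $G_n=\Sigma^{1/2}z_n$ and $G_k=\Lambda_{\sigma_k^2}(G_{k+1}+\sigma_kz_k)$. Each $G_k$ has law $\mathcal N(0,\Sigma)$. The operator norm of $\Lambda_{\sigma^2}$ is at most $1-\kappa t^2$ for some $\kappa>0$, so (18) gives
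$$|y_k-G_k|\le(1-\kappa t_k^2)\,|y_{k+1}-G_{k+1}|+Ct_k .$$
By downward induction, $|y_k-G_k|\le C/t_k$.

Suppose that $G\sim\mathcal N(0,\Sigma)$ and that $b$ is a bounded random vector, possibly dependent on $G$. We have $|\nabla^j\phi_{rI}(y-b)|\le Ce^{C|y|}\phi_{rI}(y)$ for $j\le2$. Consequently,
$$\mathbb E|\nabla^j\phi_{rI}(w-G-b)|\le Ce^{C|w|}\phi_{\Sigma+rI}(w),\qquad q_r(w)\ge C^{-1}e^{-C|w|}\phi_{\Sigma+rI}(w), \tag{19}$$
where the second bound comes from (15). These constants depend on the bound for $b$, and are uniform for $r$ in compact subsets of $(0,\infty)$.

For large $n$, we have $\sigma_{k_0}\ge\bar\sigma/2$ and $|y_{k_0+1}-G_{k_0+1}|\le C$. By (19), the $\chi^2$ divergence of the law of $w_{k_0}$ from $q_{\sigma_{k_0}^2}$ is bounded uniformly in $n$. The same then holds for the divergence of the law of $V_{k_0}$ from $p$.

**Step 3: An exact equation within one step.** Fix $k<k_0$. For $0<r\le\sigma_k^2$, let
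$$Z_r=V_{k+1}+r\zeta_k+B_r,$$
where $B$ is a Brownian motion independent of the past with $B_{\sigma_k^2}=\sigma_kz_k$. The density $\pi_r(w)=\mathbb E\,\phi_{rI}(w-V_{k+1}-r\zeta_k)$ of $Z_r$ satisfies
$$\partial_r\pi_r=\nabla\!\cdot\big(\tfrac12\nabla\pi_r-\bar\zeta_r\pi_r\big),\qquad\bar\zeta_r(w)=\mathbb E[\zeta_k\mid Z_r=w].$$
Put $\eta_r=\pi_r/q_r$. Using the heat equation for $q_r$ and (16), we obtain for $\varphi\in C_c^\infty$
$$\frac d{dr}\int\eta_r^2q_r=\int\big(2\eta_r\bar\zeta_r-\nabla\eta_r\big)\cdot\nabla\eta_r\,q_r,$$
$$\frac d{dr}\int(\varphi\circ S_r)\,\pi_r=\int\big(\eta_r\bar\zeta_r-\tfrac12\nabla\eta_r\big)\cdot\nabla(\varphi\circ S_r)\,q_r .$$
Since $V_{k+1}+r\zeta_k-G_{k+1}$ is bounded, (19) gives Gaussian decay of all integrands. This justifies the differentiations and the integrations by parts.

Let $H_r=\eta_r\circ S_r^{-1}$, which is the density of $S_r(Z_r)$ with respect to $p$. Put
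$$D_r=(\nabla S_r\nabla S_r^\top)\circ S_r^{-1},\qquad b_r=(\nabla S_r\,\bar\zeta_r)\circ S_r^{-1}.$$
Then $|D_r-I|\le Cr$ and $|b_r|\le C$. A change of variables gives
$$\frac d{dr}\|H_r\|^2=\langle2H_rb_r-D_r\nabla H_r,\nabla H_r\rangle,\qquad\frac d{dr}\langle H_r,\varphi\rangle=\langle H_rb_r-\tfrac12D_r\nabla H_r,\nabla\varphi\rangle. \tag{20}$$
Take $\bar\sigma$ so small that $D_r\succeq\frac34I$. Young's inequality, (14) and $\int H_r\,dp=1$ yield
$$\frac d{dr}\|H_r\|^2\le-\tfrac14\|\nabla H_r\|^2-\|H_r\|^2+C. \tag{21}$$

We next check the two ends of the step. Suppose inductively that $V_{k+1}$ has density $H_0\in L^2(p)$ with respect to $p$. The bound $\phi_{rI}(y-r\zeta_k)\le e^{C|y|}\phi_{rI}(y)$ and Cauchy–Schwarz give
$$\pi_r(w)^2\le q_r(w)\int e^{2C|w-v|}\phi_{rI}(w-v)H_0(v)^2\,p(dv).$$
Hence $\|H_r\|^2\le\|H_0\|^2\,\mathbb Ee^{2C|B_r|}$, and $\limsup_{r\downarrow0}\|H_r\|\le\|H_0\|$. Since $S_r(Z_r)\to V_{k+1}$ almost surely, also $H_r\rightharpoonup H_0$ in $L^2(p)$. Thus (21) and the second identity in (20) can be integrated from $r=0$. By density, the latter extends to all $\varphi\in H^1(p)$.

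At $r=\sigma_k^2$, applying $\Phi_{\sigma_k}$ turns $S_r(Z_r)$ into $V_k$. This map preserves $p$. It therefore changes neither $\|H_r\|$ nor $\langle H_r,\varphi\rangle$ for $\varphi\in\mathcal I$.

**Step 4: Passing to the limit.** Concatenate the steps $k=k_0-1,\dots,1$ on a time axis $\theta$ that ends at $0$, giving step $k$ the length $\sigma_k^2$. By (9), the total length tends to infinity. Denote the resulting functions by $H^n(\theta)$, $D^n(\theta)$ and $b^n(\theta)$, where $H^n(0)$ is the density of $V_1$.

Steps 2 and 3 give, for $\theta<\theta'\le0$,
$$\|H^n(\theta)\|\le C,\qquad\|H^n(\theta')\|^2+\frac14\int_\theta^{\theta'}\|\nabla H^n\|^2\le\|H^n(\theta)\|^2+C(\theta'-\theta). \tag{22}$$
By Cauchy–Schwarz, every moment of $V_k$ and of $w_k$ is bounded uniformly in $n$ and $k<k_0$. In particular, the sampler is stable.

Fix $R>0$. By (9), for large $n$ the window $[-R,0]$ meets only steps $k\le M/2$. Within such a step, the variable with density $H^n(\theta)$ differs from $w_k$ by $O(\sigma_M)$ in $L^1$. Theorem B.3 therefore gives, for every $s>0$ and bounded Lipschitz $\psi$,
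$$\sup_{\theta\in[-R,0]}\big|\langle H^n(\theta),\psi\circ\Phi_s-\psi\rangle\big|\longrightarrow0. \tag{23}$$

By (22), every subsequence has a further subsequence along which $H^n\rightharpoonup H$ in $L^2(-R,0;H^1(p))$ for all $R$. For almost every $\theta$, the function $H(\theta)$ is a probability density with $\|H(\theta)\|\le C$. By (23), all time averages of $H$ belong to $\mathcal I$, so $H(\theta)\in\mathcal I$ for almost every $\theta$.

On $[-R,0]$, we have $D^n\to I$ uniformly. For fixed $\theta<0$, the index $k$ of the current step tends to infinity, so $\sigma_{k+1}/\sigma_k\to1$. By conditional Jensen,
$$\int|b^n(\theta)-\beta|\,H^n(\theta)\,dp\le C\sigma_M^2+\mathbb E\big|\zeta_k-\beta(S_r(Z_r))\big|\longrightarrow0 .$$
The convergence follows from Step 1, because the variables $w_{k+1}$ are tight and $S_r(Z_r)-w_{k+1}\to0$ in probability. For $\varphi\in H^1(p)$ and any $N>0$,
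$$\int|b^n-\beta|\,H^n|\nabla\varphi|\,dp\le N\int|b^n-\beta|\,H^ndp+C\big\|\nabla\varphi\,\mathbf 1_{|\nabla\varphi|>N}\big\| .$$
So we may replace $b^n$ by $\beta$ when passing to the limit in the integrated form of (20). We conclude that
$$\frac d{d\theta}\langle H,\varphi\rangle=\langle H\beta-\tfrac12\nabla H,\nabla\varphi\rangle\qquad\text{on }(-\infty,0],\ \text{ for all }\varphi\in\mathcal I. \tag{24}$$
For $\varphi\in\mathcal I$, the functions $\langle H^n(\cdot),\varphi\rangle$ are absolutely continuous, with derivatives bounded in $L^2(-R,0)$. By Arzelà–Ascoli, they converge uniformly on $[-R,0]$ along the subsequence.

**Step 5: Uniqueness.** We claim that (24) has at most one solution in $L^2_{\rm loc}((-\infty,0];\mathcal I)$ that has mean one and is bounded in $L^2(p)$.

Let $v$ be the difference of two such solutions. Then $\int v\,dp=0$ and $\|v(\theta)\|\le C_0$ for some $C_0$. For $\epsilon>0$, set
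$$\Psi(x)=|x|-\epsilon\log(1+|x|/\epsilon),\qquad g=\operatorname{sign}(v)\log(1+|v|/\epsilon).$$
The function $\Psi'(x)=x/(\epsilon+|x|)$ is $C^1$ with bounded derivative, so $\Psi'(v)\in\mathcal I$. By (24), $\partial_\theta v$ is locally square integrable with values in the dual of $\mathcal I$. We may therefore test the equation with $\Psi'(v)$, the chain rule being justified by mollification in time. Thus $E(\theta)=\int\Psi(v(\theta))\,dp$ is locally absolutely continuous, and
$$E'=-\frac\epsilon2\|\nabla g\|^2+\epsilon\int\frac v{\epsilon+|v|}\,\beta\cdot\nabla g\,dp\le\epsilon\Big(\|\beta\|_\infty^2-\frac{\operatorname{Var}_p(g)}{4C_P}\Big). \tag{25}$$

Fix $\ell>0$. If $E(\theta)>\ell$, then $\int|v|\,dp>\ell$. Since $v$ has mean zero, its positive and negative parts each have mass greater than $\ell/2$. By Cauchy–Schwarz, each of the sets $\{v>\ell/4\}$ and $\{v<-\ell/4\}$ has probability at least $(\ell/4C_0)^2$. It follows that
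$$\operatorname{Var}_p(g)\ge\Big(\frac\ell{4C_0}\Big)^4\log^2\Big(1+\frac\ell{4\epsilon}\Big).$$
For all sufficiently small $\epsilon$, (25) then gives $E'\le-\epsilon$ almost everywhere on $\{E>\ell\}$. If this set were nonempty, $E$ would grow without bound as $\theta\to-\infty$, contradicting $E\le C_0$. Hence $E\le\ell$ everywhere. Letting $\epsilon\to0$ and then $\ell\to0$ gives $v=0$, which proves the claim.

For every $u>0$, the translate $H(\cdot-u)$ is also such a solution. So $H$ is constant in time and equals a probability density $h\in\mathcal I$ satisfying (4). Any mean-one solution of (4) is a constant solution of (24), and therefore equals $h$. Since the limit is unique, the whole sequence satisfies
$$\sup_{\theta\in[-R,0]}|\langle H^n(\theta)-h,\varphi\rangle|\longrightarrow0\qquad\text{for all }\varphi\in\mathcal I. \tag{26}$$

**Step 6: The final iterate.** Fix $\epsilon\in(0,1)$. By (22), there are times $\theta_n\in[-\epsilon,0]$ with $\|\nabla H^n(\theta_n)\|^2\le C/\epsilon$. By the compact embedding, the sequence $H^n(\theta_n)$ is relatively compact in $L^2(p)$, and its limit points lie in $H^1(p)$.

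By (23), any limit point $h'$ belongs to $\mathcal I$. Taking $\varphi=h'-h$ in (26) shows that $h'=h$. Thus $H^n(\theta_n)\to h$ in $L^2(p)$, and (22) gives
$$\limsup_n\|H^n(0)\|^2\le\|h\|^2+C\epsilon .$$
Here $\epsilon$ is arbitrary, and $\langle H^n(0),h\rangle\to\|h\|^2$ by (26). Hence $H^n(0)\to h$ in $L^2(p)$.

The law of $V_1$ therefore converges to $hp$ weakly and with second moments, that is, in $W_2$. Since $|y_1-V_1|\le C\sigma_1^2$, we conclude that $W_2(\mu_n,hp)\to0$.

Finally, by uniqueness, $h=1$ exactly when the constant function $1$ solves (4). This is the second condition in (5). Together with part 1, it completes the proof of Theorem 3.4. ∎
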